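# Which Concepts Are Identifiable from a Classifier Alone?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Post-hoc concept discovery tries to recover the factors behind the decisions of a trained model. Known guarantees need the data distribution, or an embedding that stores every factor linearly and whose gradients are tangent to the data manifold. We show that the predictions can suffice. Let images be generated smoothly from $K$ dependent components and observed under Gaussian noise. We prove that the optimal classifier for any label, even a binary one, determines how many components it uses and their joint posterior for every image. If the mechanisms are disjoint, or merely additive, it determines each of these components individually. If all components are used, then the classifier, the noise level and the mean image determine the entire data distribution. The generator must satisfy a linear independence condition, which holds generically once images have $(K+1)^3$ pixels. Unused components are never identifiable, and the result fails for linear generators and for noiseless data.

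## 1 Introduction

Conceptual explanations describe a prediction through factors such as the position of an object or the appearance of its background (Kim et al., 2018; Koh et al., 2020). They are presented as statements about a model, but they are computed on a probe dataset and change when that dataset changes (Ramaswamy et al., 2023). It is therefore unclear whether a classifier has concepts of its own.

Leemann et al. (2023) asked when post-hoc concepts are identifiable. Their key idea is that the image-generating process leaves a trace in a trained encoder. They prove that dependent components can be recovered if the generator has disjoint or orthogonal mechanisms and the encoder is *faithful*. A faithful encoder outputs an invertible linear image of all components and has zero derivative in every direction normal to the data manifold. Faithfulness is assumed and not derived from training. It can also be out of reach, since a binary classifier needs only one output.

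We determine the trace that optimal training leaves when the inputs carry Gaussian noise, as they do in randomized smoothing (Cohen et al., 2019). The trace is the whole part of the generative process that is statistically connected to the label. This may be surprising, because $p(y\mid x)$ in general says nothing about $p(x)$.

Our contributions are as follows. **(1)** We prove a transfer theorem: no explanation of the optimal classifier has fewer concepts than there are used components, and every explanation with that many reproduces their posterior. **(2)** We deduce that a single binary classifier identifies the generative process. **(3)** For disjoint mechanisms, we prove that a component is identifiable if and only if the classifier depends on its pixels. **(4)** We show that our condition on the generator is generic and cannot be dropped.

## 2 Related Work

**Post-hoc concept discovery.** The closest work is Leemann et al. (2023), from which we take the question and the notion of disjoint mechanisms. Squires and Ravikumar (2026) give a general framework in which concepts are identified from the distribution of features. Sevetlidis (2026) formalizes which properties of a representation are determined by a predictor.

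**Identifiability from mechanisms.** Disjoint and additive generators are identifiable from the data under suitable conditions (Brady et al., 2023; Lachapelle et al., 2023; Matthes et al., 2025). These results start from two generators with the same data manifold. We have to prove that the manifolds agree.

**Identifiability from labels.** Cross-entropy training recovers latent variables linearly when the labels are log-linear in them (Reizinger et al., 2025; Zhou and Klindt, 2026). The recovered linear image has dimension below the number of classes, so two classes yield one direction. We allow any labeling rule and recover any number of components from two classes.

**Generative knowledge in predictors.** Robust classifiers can synthesize images (Santurkar et al., 2019). Agents that adapt to a large family of distribution shifts determine a causal model (Richens and Everitt, 2024). Our result needs one task on one distribution.

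**Sources of the technique.** Finite softmax-gated mixtures are identifiable up to a translation of the gates under nondegeneracy conditions (Jiang and Tanner, 1999). Cross-multiplying two ratios and using coprimality is standard in multichannel blind deconvolution (Xu et al., 1995). Our condition is a continuous analogue of the spark condition (Donoho and Elad, 2003). Multiplicative functionals of measures on independent sets go back to Hewitt and Kakutani (1960). The new step is to build such functionals from tangent spaces, so that coprimality becomes statistical dependence.

## 3 Analysis

We first formalize explanations of a classifier. We then identify the used components jointly, and afterwards one by one. Proofs are in Appendix A, and Table 1 compares the settings.

| Result | Given | Model | Generator |
|---|---|---|---|
| Leemann et al. | encoder Jacobians | faithful, $K$ outputs | disjoint or orthogonal |
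| Lachapelle et al. | data | exact autoencoder | additive, nonlinear |
| Theorems 3.1, 3.2 | class probabilities | optimal, one output suffices | curved |
| Theorem 3.3 | class probabilities | optimal, one output suffices | curved, additive |

*Table 1: What each guarantee observes and assumes.*

### 3.1 Problem Formalization

The components $z$ range over $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_K$, where each $\mathcal Z_k\subseteq\mathbb R$ is open and nonempty. The generator $g:\mathcal Z\to\mathbb R^L$ is $C^1$, and its Jacobian has rank $K$ everywhere. The label $y$ takes finitely many values. The pair $(y,z)$ has a density $p(y,z)$ with $p(z)>0$ almost everywhere. Nothing else is assumed about $p$, so labels may be deterministic and components may be dependent or Gaussian. The image is

$$x=g(z)+\sigma\xi,\qquad \sigma>0,$$

with independent standard Gaussian noise $\xi$. We are given only the minimizer of the population cross-entropy, $h_y(x)=p(y\mid x)$.

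Put $\theta=g/\sigma^2$ and $q(y,z)\propto p(y,z)e^{-\|g(z)\|^2/2\sigma^2}$. By Bayes' rule, the posterior of $(y,z)$ is

$$q_x(y,z)=\frac{q(y,z)\,e^{\langle x,\theta(z)\rangle}}{Z(x)},\qquad Z(x)=\mathbb E_q\,e^{\langle x,\theta(z)\rangle}.\tag{1}$$

**Definition 3.1 (Explanation).** An *explanation* of dimension $K$ is a pair $(\theta,q)$ that satisfies the conditions on $(g,p)$ above and has $Z(x)<\infty$ for all $x$. Its classifier is $h_y(x)=\int q_x(y,z)\,dz$. For $K=0$, the space $\mathcal Z$ is a point.

An explanation is a concept bottleneck. It infers concepts by $q_x(z)$ and predicts by $q(y\mid z)$. Its classifier is real analytic, so two such classifiers are equal once they agree on a set of positive Lebesgue measure.

**Definition 3.2 (Used components).** A set $I\subseteq\{1,\dots,K\}$ *splits off at* $x$ if $z_I$ is independent of $(y,z_{-I})$ under $q_x$. It is *ignored* if it splits off at every $x$. A component is *used* if it lies in no ignored set. An explanation is *reduced* if all its components are used.

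Marginalizing the unused components gives a reduced explanation of the same classifier (Lemma A.1). Unused components therefore cannot be identified, and it suffices to compare reduced explanations.

### 3.2 Identifiability via Curved Mechanisms

We call each vector $\partial_k\theta(z)$ a *column* and call $(k,z_k)$ its *tag*. The tag records which component moves and what its value is.

**Definition 3.3 (Curved mechanisms).** The map $\theta$ is *curved of order* $m$ if no column is a linear combination of fewer than $m$ columns whose tags all differ from its own. It is *curved* if this holds for $m=(K+1)^2$.

Thus the way in which a component changes the image reveals the component's value. The condition involves neither the labels nor the distribution, and it holds for $g$ exactly when it holds for $\theta$.

**Theorem 3.1 (Transfer theorem).** *Let $(\theta,q)$ be a reduced, curved explanation of dimension $K\ge1$. Let $(\theta',q')$ be any explanation of the same classifier with dimension $K'\le K$. Then $K'=K$, and there is a Borel map $\zeta:\mathcal Z'\to\mathcal Z$ such that:*

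1. *for every $x$, the law of $(y,\zeta(z'))$ under $q'_x$ is $q_x$;*
2. *under $q'$, the residual $\theta'(z')-\theta(\zeta(z'))$ is independent of $(y,\zeta(z'))$.*

The competing explanation need not be curved or reduced. The proof starts from an identity between two convolutions, which live on the sum of the two data manifolds. The tangent space of this sum reveals the tags of the true summand. Recording the tags turns convolution into multiplication of polynomials. A common factor of the true polynomials would be a set of components that splits off. There is none, so unique factorization determines the competitor.

If both explanations are curved and reduced, the residual is constant.

**Theorem 3.2 (Identifiability of the generative process).** *Two reduced, curved explanations of the same classifier have the same dimension. The map $\zeta$ is a bijection up to null sets, and*

$$\theta'=\theta\circ\zeta+c\quad\text{almost everywhere}$$

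*for some $c\in\mathbb R^L$. If the explanations come from generative processes with the same $\sigma$ and the same finite mean image, then $c=0$, and $(y,g(z))$ and $(y,g'(z'))$ have the same law.*

In the last case, everything that is identifiable from the labeled data distribution is identifiable post hoc.

### 3.3 Identifiability of Individual Concepts

A generator is *additive* if $g(z)=\sum_k g_k(z_k)$. It has *disjoint mechanisms* if the $g_k$ are supported on disjoint pixel sets $B_k$. For $C^2$ maps on a box, this agrees with the definition of Leemann et al. Indeed, a pixel $g_l$ with $\partial_jg_l\,\partial_kg_l\equiv0$ for all $j\ne k$ has vanishing mixed derivatives. It is then a sum of univariate functions, of which at most one is nonconstant.

**Theorem 3.3 (Identifiability of concepts).**

*(a) Suppose that both explanations in Theorem 3.2 are additive. Then there are a permutation $\pi$, constants $c_j$, and maps $\psi_j:\mathcal Z_j'\to\mathcal Z_{\pi(j)}$, bijective up to null sets, such that almost everywhere*

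$$\zeta_{\pi(j)}(z')=\psi_j(z'_j),\qquad \theta'_j=\theta_{\pi(j)}\circ\psi_j+c_j .$$

*(b) Suppose that $g$ is curved and has disjoint mechanisms. Then the following are equivalent:*

- *(i) component $k$ is used;*
- *(ii) $h$ depends on the pixels $B_k$;*
- *(iii) $k$ lies in no set $I$ for which $z_I$ is independent of $(y,z_{-I})$ under $p$.*

The classifier therefore determines the concept scores of every image and the rule from concepts to labels, up to the order of the concepts and a reparametrization of each. It also determines the pixels that each concept controls. None of this requires knowing $\sigma$. By (iii), a spurious concept is recovered even if it is linked to the label only through a long chain of dependencies.

### 3.4 Concept Discovery from a Trained Model

The theorems suggest distilling a trained model $\hat h$ into a bottleneck. Take a family of explanations with classifiers $h^\omega$ and any probe distribution $\rho$ with a density, such as white noise. Minimize

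$$\mathcal L(\omega)=\mathbb E_{x\sim\rho}\|h^\omega(x)-\hat h(x)\|^2.\tag{2}$$

**Proposition 3.1 (Consistency).** *Let $\omega$ range over a compact metric space, let $h^\omega(x)$ be continuous in $\omega$, and let the family contain an explanation of $h$. Let $\hat h_n$ be measurable classifiers whose excess cross-entropy tends to zero, and let $\omega_n$ minimize (2) for $\hat h_n$. Then every limit point of $(\omega_n)$ explains $h$.*

Theorems 3.1–3.3 thus apply to the limit points, whatever the architecture of $\hat h_n$ and whatever the probe distribution.

## 4 Examples and Counterexamples

### 4.1 Curved Mechanisms Are Typical

**Proposition 4.1.** *Let $m=(K+1)^2$ and let $g$ be $C^2$.*

*(a) If $L\ge(K+1)^3$, then $g+\sum_k\gamma_k(z_k)$ is curved for Lebesgue-almost all polynomial curves $\gamma_k:\mathbb R\to\mathbb R^L$ of degree at most $m$.*

*(b) If $g$ has disjoint mechanisms with $|B_k|\ge2m$, the same holds for almost all such $\gamma_k$ supported on $B_k$.*

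*(c) A scene of $K$ Gaussian spots, each moving along its own row of $2m$ pixels with intensities $e^{-(z_k-l)^2/2}$ for $l=1,\dots,2m$, is curved.*

For example, let the positions of the spots form a nondegenerate Gaussian Markov chain with nonzero correlations. Let the label say whether the first spot lies left of center. Every component is used, by Theorem 3.3(b). This one classifier then identifies the number of spots and the position of each.

### 4.2 Noise and Curvature Cannot Be Dropped

Suppose that $\sigma=0$. Given any continuous classifier $h$ and any injective generator $g$, set $p(y\mid z)=h_y(g(z))$. Then $h$ is optimal, so it carries no information about $g$.

Now let $\sigma>0$ and allow linear mechanisms. Fix $v\in\mathbb R^L$ without zero entries, and take *any* partition of the pixels into nonempty sets $B_1,\dots,B_K$. Write $v=\sum_k b_ku_k$ with unit vectors $u_k$ supported on $B_k$. Let $y=\pm1$ be uniform, and put

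$$g(z)=\sum_kz_ku_k,\qquad z\mid y\sim\mathcal N\big(\tfrac12(1+\sigma^2)\,y\,b,\ \mathrm{Id}\big).$$

The mechanisms are disjoint and all components are used. Yet the optimal logit is $\langle v,x\rangle$ for every partition. Neither the number of concepts nor their pixels can be identified.

### 4.3 Additional Linear Factors

Scenes may also contain factors such as brightness, which act inside a small subspace. These do not prevent identification of the curved ones. Let

$$x=g(z)+w+\sigma\xi,$$

where $w$ lies in an unknown subspace of dimension at most $d$. It may be discrete or continuous and may depend arbitrarily on $(y,z)$. Define used components through the posterior of $(y,z)$, as before.

**Proposition 4.2.** *Consider two such processes with the same classifier. Suppose that each uses all its components and is curved of order $(2d+1)(K+1)^2$ for its own $K$. Then they have the same $K$, and a single bijection $\zeta$, defined up to null sets, matches their posteriors of $(y,z)$ for every $x$. If both generators are additive, then $\zeta$ is a permutation composed with componentwise maps.*

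## 5 Discussion

**Limitations.** The theorems concern the population optimum and its exact probabilities. Proposition 3.1 covers nearly optimal models but gives no rate, and recovery may be badly conditioned when the noise is small. We give no efficient algorithm and report no experiments. The noise must be Gaussian, and the identified components must be continuous.

**Choosing a guarantee.** The results of Leemann et al. allow linear mechanisms and lead to simple algorithms. They are preferable when a faithful encoder is available. Ours apply when the embedding is inaccessible, nonlinear or smaller than $K$, and when no data are available.

## 6 Conclusion

**Summary.** For curved additive generators, the optimal classifier of noisy images identifies exactly the concepts that it uses. This holds for every labeling rule and every positive density of the components. Without additivity, it still identifies their joint posterior and their manifold up to translation and scale.

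**Outlook.** Quantitative stability and efficient recovery are the main open problems. It would also be useful to know the smallest number of pixels for which the theorems hold generically.

## References

- Brady, Zimmermann, Sharma, Schölkopf, von Kügelgen, Brendel. Provably learning object-centric representations. ICML, 2023.
- Cohen, Rosenfeld, Kolter. Certified adversarial robustness via randomized smoothing. ICML, 2019.
- Donoho, Elad. Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization. PNAS, 2003.
- Hewitt, Kakutani. A class of multiplicative linear functionals on the measure algebra of a locally compact abelian group. Illinois J. Math., 1960.
- Jiang, Tanner. On the identifiability of mixtures-of-experts. Neural Networks, 1999.
- Kim et al. Interpretability beyond feature attribution: Quantitative testing with concept activation vectors. ICML, 2018.
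- Koh et al. Concept bottleneck models. ICML, 2020.
- Lachapelle, Mahajan, Mitliagkas, Lacoste-Julien. Additive decoders for latent variables identification and Cartesian-product extrapolation. NeurIPS, 2023.
- Leemann, Kirchhof, Rong, Kasneci, Kasneci. When are post-hoc conceptual explanations identifiable? UAI, 2023. arXiv:2206.13872.
- Matthes, Han, Shen. Mechanistic independence: A principle for identifiable disentangled representations. arXiv:2509.22196, 2025.
- Ramaswamy, Kim, Fong, Russakovsky. Overlooked factors in concept-based explanations. CVPR, 2023.
- Reizinger et al. Cross-entropy is all you need to invert the data generating process. ICLR, 2025.
- Richens, Everitt. Robust agents learn causal world models. ICLR, 2024.
- Santurkar et al. Image synthesis with a single (robust) classifier. NeurIPS, 2019.
- Sevetlidis. A fiber criterion for representation identifiability in supervised learning. arXiv:2606.01092, 2026.
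- Squires, Ravikumar. A unifying framework for unsupervised concept extraction. arXiv:2604.24936, 2026.
- Xu, Liu, Tong, Kailath. A least-squares approach to blind channel identification. IEEE Trans. Signal Processing, 1995.
- Zhou, Klindt. Complete or sparse: A tale of two identifiabilities. arXiv:2610.20851, 2026.

## A Proofs

We use two standard facts. A finite measure with an everywhere finite Laplace transform is determined by that transform, which is real analytic. A nonzero real analytic function on $\mathbb R^L$ vanishes only on a null set.

### A.1 Reduction Lemma

**Lemma A.1.** *Let $R$ be the set of used components of $(\theta,q)$. There is a reduced explanation on $\prod_{k\in R}\mathcal Z_k$ whose posterior at every $x$ is the $(y,z_R)$-marginal of $q_x$. It is curved if $\theta$ is curved, and additive if $\theta$ is additive.*

**Proof.** If $I_1$ and $I_2$ both split off at $x$, then

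$$q_x(y,z)=q_x(z_{I_1})\,q_x(z_{I_2\setminus I_1})\,q_x(y,z_{-(I_1\cup I_2)}),$$

so their union splits off. Hence the complement $I$ of $R$ is the largest ignored set.

Let $e_l$ be the $l$-th unit vector. The densities $q(z)$ and $q_{e_l}(z)$ are positive almost everywhere and factor over $(z_R,z_I)$. By (1), the $l$-th coordinate of $\theta$ is almost everywhere a function of $z_R$ plus a function of $z_I$. Thus

$$\theta(z_R,z_I)=\theta(z_R,z_I^0)+\theta(z_R^0,z_I)-\theta(z_R^0,z_I^0)$$

for almost all $(z,z^0)$, and by continuity for all of them.

Fix $z^0$ and put $\theta_R(z_R)=\theta(z_R,z_I^0)$. Both $q$ and the exponential in (1) factor. So $\theta_R$ and the marginal $q(y,z_R)$ form an explanation with the stated posterior. It is reduced by maximality of $I$. Since $\theta_R$ is a restriction of $\theta$, it inherits the two properties. ∎

### A.2 Tangent Spaces Reveal Tags

Let $\theta$ be curved. Write $T_z$ for the span of its columns at $z$, and put $\tau(z)=\{(k,z_k):1\le k\le K\}$. For a subspace $E$ with $\dim E\le2K$, let $N(E)$ be the set of tags of all columns that lie in $E$.

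Any $2K+1$ or fewer columns with distinct tags are linearly independent. Therefore

$$|N(E)|\le\dim E,\qquad N(T_z)=\tau(z).\tag{3}$$

For an interval $\Delta$, the number of tags $(k,t)\in N(E)$ with $t\in\Delta$ is a Borel function of $E$. Indeed, the set where it is at least $n$ is the projection of the $\sigma$-compact set of tuples $(E,z^1,\dots,z^n)$ with $\partial_k\theta(z^i)\in E$ and distinct $z^i_k\in\Delta$.

**Lemma A.2.** *Fix $E$ with $\dim E\le K$. For almost every $z$, we have $E\cap T_z=\{0\}$, and $N(E+T_z)$ is the disjoint union of $N(E)$ and $\tau(z)$.*

**Proof.** Since $N(E)$ is finite, it is disjoint from $\tau(z)$ for almost every $z$. Both sets lie in $N(E+T_z)$.

Call $z$ *bad* if $E$ contains a vector $v+a$, where $0\ne v\in T_z$ and $a$ is either zero or a column with tag outside $\tau(z)$. If $E\cap T_z\ne\{0\}$, then $z$ is bad. If a column $a\in E+T_z$ has a tag outside $N(E)\cup\tau(z)$, then $a\notin E$, and again $z$ is bad. It suffices to show that finitely many hyperplanes $\{z_k=t\}$ cover the bad points.

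Suppose not. Choose bad points $z^1,\dots,z^{K+1}$ successively, with witnesses $v^i+a^i\in E$, such that $\tau(z^i)$ avoids $\tau(z^j)$ and the tag of $a^j$ for all $j<i$. The $K+1$ witnesses satisfy a nontrivial linear relation. Let $i$ be the last index with a nonzero coefficient.

Expand each $v^j$ in the columns at $z^j$. Some column $\partial_k\theta(z^i)$ has a nonzero coefficient in $v^i$, and its tag occurs nowhere else in the relation. The relation involves at most $(K+1)^2$ columns in total. This contradicts Definition 3.3. ∎

The next lemma is standard in geometric measure theory.

**Lemma A.3.** *Let $\Psi:\Omega\to\mathbb R^L$ be a $C^1$ immersion of an open set $\Omega\subseteq\mathbb R^n$. There is a Borel map $\mathcal T$ from $\mathbb R^L$ to subspaces such that $\operatorname{im}J_\Psi(u)=\mathcal T(\Psi(u))$ for almost every $u$.*

**Proof.** Cover $\Omega$ by countably many closed balls $\Omega_i$ such that $\Psi$ embeds a neighborhood of each. Let $\mathcal T(s)$ be the tangent space at $s$ of the first sheet $\Psi(\Omega_i)$ that contains $s$, and $\{0\}$ if there is none.

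Almost every point $u$ of $\Psi^{-1}(\Psi(\Omega_i))$ is a density point of that set. Near $\Psi(u)$, the sheet lies in the zero set of a $C^1$ submersion $f$ into $\mathbb R^{L-n}$. The map $f\circ\Psi$ vanishes on a set of density one at $u$, so its derivative at $u$ is zero. Hence $\operatorname{im}J_\Psi(u)$ lies in the tangent space of the sheet. Both spaces have dimension $n$. ∎

### A.3 Transfer Theorem (Theorem 3.1)

Let $T'_{z'}$ be the span of the columns of $\theta'$ at $z'$. The tag sets $N(\cdot)$ always refer to $\theta$.

**(1) A convolution identity.** Put $F_y=h_yZ$ and $F'_y=h_yZ'$, so that $F_yZ'=ZF'_y$. The two sides are the Laplace transforms of the images of the measures

$$q(y,z)\,q'(z')\,dz\,dz'\qquad\text{and}\qquad q(z)\,q'(y,z')\,dz\,dz'\tag{4}$$

under $\Psi(z,z')=\theta(z)+\theta'(z')$. These two images are therefore equal.

By Lemma A.2 and Fubini's theorem, $\Psi$ is an immersion on an open set of full measure. Lemma A.3 gives a Borel map $\mathcal T$ with

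$$\mathcal T(\Psi(z,z'))=T_z+T'_{z'}\quad\text{almost everywhere.}$$

**(2) A polynomial identity.** Fix a partition of $\mathbb R$ into finitely many intervals, and let $i(t)$ be the index of the interval containing $t$. Introduce indeterminates $X_{k,i}$ and define the monomial

$$\chi(E)=\prod_{(k,t)\in N(E)}X_{k,i(t)}.$$

By Lemma A.2, (3) and Fubini's theorem,

$$\chi\big(\mathcal T(\Psi(z,z'))\big)=\chi(T_z)\,\chi(T'_{z'})\quad\text{almost everywhere.}$$

Fix $x$ and define the real polynomials

$$P_y=\int\chi(T_z)\,q_x(y,z)\,dz,\qquad P'_y=\int\chi(T'_{z'})\,q'_x(y,z')\,dz',$$

with sums $P=\sum_yP_y$ and $P'=\sum_yP'_y$. Integrate $e^{\langle x,s\rangle}\chi(\mathcal T(s))$ coefficientwise against the common image of the measures (4), and divide by $Z(x)Z'(x)$. This gives

$$P_yP'=PP'_y\quad\text{for all }y.\tag{5}$$

By (3), $P_y$ is homogeneous of degree one in each group $X_{k,\cdot}$. Its coefficients are the joint probabilities of $(y,i(z_1),\dots,i(z_K))$ under $q_x$. Also $\deg P'\le K'\le K=\deg P$. Both $P$ and $P'$ equal $1$ when all indeterminates are set to $1$.

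**(3) Coprimality.** Let $I$ be nonempty. It is not ignored, so there are an event $A$ depending on $z_I$ and an event $B$ depending on $(y,z_{-I})$ such that

$$q_x(A\cap B)-q_x(A)\,q_x(B)$$

is not identically zero. This function is analytic in $x$. Hence, for almost every $x$, no nonempty set splits off. Fix such an $x$.

Take nested interval partitions that generate the Borel sets. Independence of the discretized variables at all levels would imply independence of the variables themselves. So for all sufficiently fine partitions, no nonempty set splits off from the discretized law.

For these partitions, the $P_y$ have no nonconstant common divisor. To see this, let $W$ be one. As a divisor of $P$, it is homogeneous in every group. It has degree one in a nonempty set $I$ of groups and degree zero in the others. Then $P_y=WQ_y$, where $Q_y$ does not involve the groups in $I$. Comparing coefficients shows that the discretized law is a function of the cells in $I$ times a function of $y$ and the remaining cells. So $I$ splits off, which is a contradiction.

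**(4) Matching the posteriors.** Write $P'/P=U/W$ in lowest terms. By (5), $WP'_y=UP_y$. Thus $W$ divides every $P_y$ and is constant. Since $\deg P'\le\deg P$, the polynomial $U$ is constant too. Setting all indeterminates to $1$ gives $U/W=1$, so

$$P'_y=P_y\quad\text{for all }y.$$

The coefficient of a monomial in $P'_y$ is the $q'_x$-probability that the label is $y$ and $\chi(T'_{z'})$ is that monomial. So almost surely $N(T'_{z'})$ contains exactly one tag for each $k$. This defines $\zeta$ almost everywhere by

$$N(T'_{z'})=\tau(\zeta(z')).\tag{6}$$

By (3), $K'\ge K$. The map $\zeta$ is Borel and depends only on $\theta$ and $\theta'$.

The equality $P'_y=P_y$ for all fine partitions says that $(y,\zeta(z'))$ has law $q_x$ under $q'_x$. We have shown this for almost every $x$. Posterior probabilities of fixed events are continuous in $x$, so it holds for every $x$.

**(5) The residual.** Let $r=\theta'(z')-\theta(\zeta(z'))$. For every Borel set $A$, step (4) gives

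$$\mathbb E_{q'}\big[1_A(y,\zeta)\,e^{\langle x,r\rangle}\big]=Z'(x)\,\mathbb E_{q_x}\big[1_A(y,z)\,e^{-\langle x,\theta(z)\rangle}\big]=q(A)\,\frac{Z'(x)}{Z(x)}.\tag{7}$$

So the conditional law of $r$ is the same on every event $\{(y,\zeta)\in A\}$ of positive probability. This is the claimed independence. ∎

### A.4 Identifiability of the Generative Process (Theorem 3.2)

Assume $K'\le K$. The case $K=0$ is trivial. Otherwise Theorem 3.1 gives $K'=K$, so it applies in both directions and yields maps $\zeta$ and $\zeta'$.

By (7), both $\log(Z'/Z)$ and its negative are cumulant generating functions, and hence convex. So $\log(Z'/Z)=\langle x,c\rangle$ for some $c$, and the two residuals equal $c$ and $-c$ almost surely.

It follows that $\theta'\circ\zeta'\circ\zeta=\theta'$ almost everywhere. By Lemma A.3 and (3), both applied to $\theta'$, the map $\theta'$ is injective on a set of full measure. Since $\zeta'\circ\zeta$ preserves the measure $q'(z')\,dz'$, it is the identity almost everywhere. The same holds for $\zeta\circ\zeta'$.

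Now let the noise levels be equal, so that $g'=g\circ\zeta+\sigma^2c$. Under $p'$, the pair $(y,\zeta(z'))$ has density proportional to

$$q(y,z)\,e^{\|g(z)+\sigma^2c\|^2/2\sigma^2}\ \propto\ p(y,z)\,e^{s},\qquad s=\langle c,g(z)\rangle.$$

Since $s$ and $e^s$ have nonnegative covariance,

$$\langle c,\mathbb E_{p'}g'\rangle=\sigma^2\|c\|^2+\frac{\mathbb E_p[se^s]}{\mathbb E_p[e^s]}\ \ge\ \sigma^2\|c\|^2+\langle c,\mathbb E_pg\rangle.$$

Equal means force $c=0$. Then $(y,\zeta(z'))$ has density $p$ and $g'=g\circ\zeta$. ∎

### A.5 Identifiability of Concepts (Theorem 3.3)

**(a)** For an additive map, a column depends only on its tag. So (6) gives $T'_{z'}=T_{\zeta(z')}$ on a set $G$ of full measure. Moreover, $T_z\cap T_{\tilde z}$ is spanned by the columns with tags in $\tau(z)\cap\tau(\tilde z)$, because up to $2K$ columns with distinct tags are independent. The same holds for $\theta'$.

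Fix $j$. For almost every $t\in\mathcal Z'_j$, the slice of $G$ at $z'_j=t$ has full measure. Given $z'$ in this slice, choose $\tilde z'$ in the slice that differs from $z'$ in all other coordinates. Then

$$\mathbb R\,\dot\theta'_j(t)=T'_{z'}\cap T'_{\tilde z'}=T_{\zeta(z')}\cap T_{\zeta(\tilde z')}.$$

This line is therefore spanned by a column of $\theta$ with tag in $\tau(\zeta(z'))$. By (3), the line determines the tag, which we denote by $(\pi_j(t),\psi_j(t))$. It is a Borel function of $t$.

For almost every $z'$, the $K$ lines $\mathbb R\,\dot\theta'_j(z'_j)$ are distinct and their tags lie in $\tau(\zeta(z'))$. So the indices $\pi_1(z'_1),\dots,\pi_K(z'_K)$ are distinct. By Fubini's theorem, the essential ranges of $\pi_1,\dots,\pi_K$ are disjoint nonempty subsets of $\{1,\dots,K\}$. Each is therefore a single index $\pi(j)$, and $\zeta_{\pi(j)}(z')=\psi_j(z'_j)$.

The map $\psi_j$ is injective because the line also determines $t$. It is onto up to a null set because it carries the $j$-th marginal of $q'$ to the $\pi(j)$-th marginal of $q$. Finally,

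$$\sum_j\big[\theta'_j(z'_j)-\theta_{\pi(j)}(\psi_j(z'_j))\big]=c$$

almost everywhere, so each summand is almost everywhere constant.

**(b)** With disjoint mechanisms, $q_x$ is $p$ times a product of positive functions of single components. Such factors do not change which sets split off. This proves that (i) and (iii) are equivalent.

If $k$ is unused, the map $\theta_R$ of Lemma A.1 is constant on the pixels $B_k$. These pixels cancel in (1), so $h$ does not depend on them.

Conversely, suppose that $k$ is used and $h$ does not depend on $B_k$. In the reduced explanation, set the coordinates $B_k$ of $\theta_R$ to zero and marginalize $z_k$ from $q$. This amounts to evaluating $h$ at $x_{B_k}=0$, so it gives an explanation of $h$ of dimension $|R|-1$. This contradicts Theorem 3.1. ∎

### A.6 Consistency (Proposition 3.1)

By Pinsker's inequality, $\hat h_n\to h$ in probability under the law of $x$. This law has a positive density, so the convergence also holds in probability under $\rho$. By boundedness it holds in $L^2(\rho)$. Minimality of $\omega_n$ gives

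$$\|h^{\omega_n}-h\|_{L^2(\rho)}\le2\|\hat h_n-h\|_{L^2(\rho)}\to0.$$

By dominated convergence, every limit point $\omega$ satisfies $h^\omega=h$ $\rho$-almost everywhere. Analyticity gives equality everywhere. ∎

### A.7 Curved Mechanisms Are Typical (Proposition 4.1)

**(a)** Fix $n\le m$ and indices $k_1,\dots,k_n$. A violation of Definition 3.3 is a solution of

$$\sum_{i=1}^na_i\big[\partial_{k_i}g(z^i)+\dot\gamma_{k_i}(z^i_{k_i})\big]=0,\qquad a_1=1,\tag{8}$$

in which the first tag differs from all the others. The unknowns $(z^i,a_i)$ range over an open set of dimension $nK+n-1<L$.

The left side of (8) is $C^1$, and its derivative with respect to $\gamma$ is onto $\mathbb R^L$. Indeed, by interpolation, $\dot\gamma_{k_1}$ can take any value at the first tag and vanish at the other tags with index $k_1$. So the solutions $(\gamma,z^i,a_i)$ form a $C^1$ manifold of smaller dimension than the space of $\gamma$. Its projection to that space is null. There are finitely many choices of $n$ and the indices.

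**(b)** Restrict (8) to the pixels $B_{k_1}$. Only terms with $k_i=k_1$ remain, and each involves one scalar position. There are now at most $2m-1$ unknowns and at least $2m$ equations, so the same argument applies.

**(c)** Restrict a relation to the row of its leading column and merge equal tags. It says that

$$\sum_{i=1}^n a_i\,(l-t_i)\,e^{t_il}=0\qquad\text{for }l=1,\dots,2m,$$

with $n\le m$, distinct $t_i$, and coefficients that are not all zero. By induction with Rolle's theorem, such a function of $l$ has at most $2n-1$ real zeros. This is a contradiction. ∎

### A.8 Additional Linear Factors (Proposition 4.2)

Let $V$ and $V'$ be the two subspaces, and let $\Pi$ be the orthogonal projection with kernel $V+V'$. Put $m=(K+1)^2$. Call a tag *spoiled* if a column of $\Pi\theta$ with this tag is a combination of fewer than $m$ columns of $\Pi\theta$ with other tags. The corresponding difference of columns of $\theta$ lies in $\ker\Pi$.

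There are finitely many spoiled tags. Otherwise, choose $2d+1$ such differences successively, each with a leading tag that occurs in no earlier one. They are linearly dependent, since $\dim\ker\Pi\le2d$. The last one in a nontrivial relation has its leading column expressed by fewer than $(2d+1)m$ columns with other tags, contrary to the assumption.

Remove the spoiled values from the sets $\mathcal Z_k$. Then $\Pi\theta$ is curved. Do the same for $\theta'$.

Let $q_x$ and $q'_x$ be the posteriors of $(y,z)$ and $(y,z')$. For fixed $x_0$, Bayes' rule gives

$$q_{x_0+\Pi x}(y,z)\ \propto\ q_{x_0}(y,z)\,e^{\langle x,\Pi\theta(z)\rangle}.$$

So $(\Pi\theta,q_{x_0})$ and $(\Pi\theta',q'_{x_0})$ both explain $x\mapsto h(x_0+\Pi x)$. By the analyticity argument in step (3) of A.3, both are reduced for almost every $x_0$.

Theorems 3.1 and 3.2 now give $K=K'$ and a bijection $\zeta$ that carries $q'_{x_0}$ to $q_{x_0}$. By (6), $\zeta$ does not depend on $x_0$, and continuity extends the equality to every $x_0$. In the additive case, Theorem 3.3(a) shows that $\zeta$ has the stated form. ∎
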